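# Exact Tests for Causal Interaction Explainability

Claude

*Autonomous unpublished manuscript*

## Abstract

In Causal ANOVA, zero total explainability is a sharp null, and a permutation test applies. We ask which other zero-explainability hypotheses have a test that rejects with probability exactly $\alpha$ throughout the null, and how many observations such a test needs. For independent factors and additive noise, a consistent exact test exists if and only if no continuous factor enters two maximal terms of the null model. Thus the interaction in an experiment with two continuous factors can be tested exactly, whereas every exact test for the interaction of two binary factors is powerless once a third, continuous factor is present. For the interaction of $r$ binary factors alongside a factor with $M$ levels, we determine the minimax detectable explainability, up to constants, for every sample size and every $M$. A small fixed explainability requires order $M^{1/2}$ observations with a conservative test, and order $M^{1-1/(2^{r-1}+1)}$ with an exact one. The lower bounds cover all randomization tests.

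## 1 INTRODUCTION

*"Exactitude is not truth." — Henri Matisse.* Experiments vary several factors at once partly to learn whether they interact. Randomization tests are attractive for this purpose because they need neither a fitted model nor a large-sample approximation. However, a hypothesis of no interaction leaves the main effects unspecified, so the missing potential outcomes cannot be imputed.

This difficulty arises in Causal ANOVA (Gao and Zhao, 2025), which attributes the variance of an outcome to factors and their interactions. Zhang and Gao (2025) show that zero *total* explainability is a sharp null, and use the independence of the factors to test it by permutation. For zero *interaction* explainability they rely on a normal approximation, which requires accurate nuisance estimates and a non-degenerate influence function. Their application also reports the conditional randomization test of Ham et al. (2024), but that test addresses a different hypothesis.

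We ask whether interactions have a randomization test of their own. The answer depends chiefly on the factors that are *not* being tested.

**Contributions.**

- For every hypothesis stating that some total or interaction explainabilities vanish, we characterize the alternatives that exact tests can detect (Theorem 1). One sign-flip test is consistent against all of them, with no smoothness assumption and no knowledge of the design.
- For an interaction of $r$ binary factors alongside a factor with $M$ levels, we give matching upper and lower bounds on the smallest detectable explainability (Theorem 2). With $t=2^{r-1}$, conservative tests attain $\sqrt M/n$. Exactness adds $M^t/n^{t+1}$ when the design is known, and the square root of this term when it is unknown.
- The rate for unknown designs is attained by a Fisher randomization test, applied to totals over half-fractions of the factorial.

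**Organization.** Section 2 defines the hypotheses and reviews exact tests. Section 3 treats existence, and Section 4 treats rates. Section 5 discusses the scope of the results. All proofs are in the appendix.

**Notation.** The outcome is $Y$, the factors are $W=(W_1,\dots,W_K)$, and $W_S$ is the subvector indexed by $S\subseteq[K]=\{1,\dots,K\}$. The law of $W$ is called the *design*. The total variation norm of a signed measure $\mu$ is $\|\mu\|$, the unit mass at zero is $\delta_0$, and $e_v$ is a coordinate vector. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r$ and the error levels $\alpha,\beta$.

## 2 PROBLEM FORMULATION

### 2.1 Zero-explainability hypotheses

We observe $n$ i.i.d. copies of $(W,Y)$, where $Y=Y(W)$, and adopt the two identifying assumptions of Zhang and Gao (2025).

**Assumption 1 (Independent factors).** $W_1,\dots,W_K$ are independent.

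**Assumption 2 (Additive noise).** $Y(w)=f(w)+E_Y$, where $E_Y\sim G$ is independent of $W$. Both $f(W)$ and $E_Y$ are square integrable, and $\operatorname{Var}(Y)>0$.

Each factor is of one of two known types. A *discrete* factor has a given finite set of at least two levels, each with positive probability. A *continuous* factor is real valued and has no atoms.

Let $f=\sum_T f_T$ be the Hoeffding decomposition. Explainabilities are normalized variances of counterfactual contrasts. The error cancels from these contrasts, which leaves (Liu and Owen, 2006; Gao and Zhao, 2025)

$$
\xi(\vee_{k\in S}W_k)=\frac{\sum_{T\cap S\ne\emptyset}\operatorname{Var}(f_T)}{\operatorname{Var}(Y)},\qquad
\xi(\wedge_{k\in S}W_k)=\frac{\sum_{T\supseteq S}\operatorname{Var}(f_T)}{\operatorname{Var}(Y)}.
$$

For a nonempty family $\mathcal F$ of subsets of $[K]$, let $\mathcal M(\mathcal F)$ be the space of sums $\sum_{F\in\mathcal F}g_F(w_F)$ with square-integrable terms. It is closed in $L_2$, since it consists of the $f$ with $f_T=0$ whenever $T$ lies in no member of $\mathcal F$. Any statement that certain total or interaction explainabilities vanish has the form

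$$
H(\mathcal F):\ f\in\mathcal M(\mathcal F),
$$

where no member of $\mathcal F$ contains another. Zero total explainability of $S$ corresponds to $\mathcal F=\{[K]\setminus S\}$. Zero interaction explainability corresponds to $\mathcal F=\{[K]\setminus\{k\}:k\in S\}$.

### 2.2 Exact tests and randomization tests

**Definition 1.** Fix $\alpha\in(0,1)$. A possibly randomized test $\phi\in[0,1]$ is *valid* if $\mathbb E\phi\le\alpha$ under every null law. It is *exact*, or similar, if $\mathbb E\phi=\alpha$ under every null law.

Suppose that an observed statistic and its resampled versions are exchangeable under the null. The randomized rank $p$-value is then uniform, and it is no larger than the usual plus-one $p$-value. Every randomization test is therefore dominated by an exact test, so a bound on the power of exact tests applies to all such resampling schemes. Our sign-flip tests always use the randomized $p$-value (Lehmann and Romano, 2022).

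It is often said that interactions have no exact permutation test (Edgington and Onghena, 2007). Finite-sample tests do exist when finitely many nuisance coefficients can be cancelled linearly. Examples are synchronized permutations (Pesarin, 2001), the cyclic permutation test (Lei and Bickel, 2021), and sign flips along cycles of a two-way layout (Halkiewicz, 2026, Proposition 3.9). The last is closest to our construction in Section 3. None of them covers arbitrary functions of continuous factors, where no level repeats and no contrast cancels the nuisance.

On the negative side, Dutz and Zhang (2025) characterize the nulls that admit a group invariance and rule out several one-sample nulls. Bahadur and Savage (1956) and Shah and Peters (2020) study nulls for which *all* valid tests are powerless. In our setting valid tests can have high power, so the obstruction must come from exactness itself.

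We use the principle that an exact test also has expectation $\alpha$ under *signed* mixtures of null laws. It underlies bounded completeness (Hoeffding, 1977) and the span criterion for exact $p$-values of Zhang, Ramdas and Wang (2024). Our contribution is to construct the required mixtures and tests that match the resulting bounds.

## 3 EXISTENCE

### 3.1 Two continuous factors

Suppose $Y=g_1(W_1)+g_2(W_2)+E_Y$. For intervals $A,B$, let $Y_{AB}$ be the outcome of a unit conditioned on $W\in A\times B$. The factors remain independent under this conditioning, so the law of $Y_{AB}$ is a convolution $P_A*Q_B*G$. Hence, for four independent units,

$$
Y_{AB}+Y_{A'B'}\overset{d}{=}Y_{AB'}+Y_{A'B}. \tag{1}
$$

The main effects do not cancel from the difference of the two sides. Nevertheless that difference is symmetric about zero, however wide the intervals and however rough $g_1,g_2$ are.

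The argument fails if both terms also depend on a common continuous factor. We show that in this case no other argument can succeed.

### 3.2 The alternatives that exact tests can detect

**Definition 2 (Merged family).** Starting from $\mathcal F$, repeatedly replace two members that share a continuous factor by their union. Denote the final family by $\overline{\mathcal F}$. It does not depend on the order of the merges.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) There is a sign-flip test, depending on neither the design nor $G$, that is exact for $H(\mathcal F)$ at every $n$ and has power tending to one whenever $f\notin\mathcal M(\overline{\mathcal F})$.*

*(ii) Fix $n$, the design, and an error law $G$ with a Lebesgue density. If $\mathbb E_f\phi=\alpha$ for all $f\in\mathcal M(\mathcal F)$, then $\mathbb E_f\phi=\alpha$ for all $f\in\mathcal M(\overline{\mathcal F})$.*

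*Consequently, $H(\mathcal F)$ has exact tests that are consistent against every alternative if and only if no continuous factor belongs to two members of $\mathcal F$.*

Part (ii) applies even when the design is known and the errors are standard normal.

**Corollary 1.** *The hypothesis $\xi(\wedge_{k\in S}W_k)=0$ has a consistent exact test in each of the following cases:*

- *$|S|=1$;*
- *$|S|=2$, and every factor outside $S$ is discrete;*
- *$|S|\ge3$, and every factor is discrete.*

*In all other cases, every exact test has power $\alpha$ at every law whose error has a density.*

The first case is covered by the permutation test of Zhang and Gao (2025). The joint hypothesis that *all* pairwise interactions vanish corresponds to the family of singletons, so it always has a consistent exact test. With three or more continuous factors, none of its constituent pairwise hypotheses does.

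## 4 MINIMAX RATES

### 4.1 The cost of exactness

Corollary 1 suggests that exact tests deteriorate as the untested factors acquire more levels. To measure this, let $V=(W_1,\dots,W_r)\in\{-1,1\}^r$, and combine the other factors into one discrete factor $Z\in[M]$. We call its levels *strata*. We test whether $\xi:=\xi(W_1\wedge\dots\wedge W_r)$ is zero. Put

$$
d=2^r,\qquad t=2^{r-1},\qquad \chi(v)=\prod_{k=1}^r v_k,\qquad \theta_z=\frac1d\sum_v\chi(v)f(v,z).
$$

Under any design, the null says that $\theta_z=0$ for all $z$. Under the uniform design on $\{-1,1\}^r\times[M]$,

$$
\xi\operatorname{Var}(Y)=\tau:=\frac1M\sum_z\theta_z^2 .
$$

Let $\mathcal A(\rho)$ be the set of laws satisfying Assumption 2 with the uniform design, $|Y|\le1$, $\operatorname{Var}(Y)\ge1/8$ and $\xi\ge\rho$. These bounds restrict only the alternative. As with Fisher's test, no bound on $Y$ is assumed under the null.

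Fix $\beta\in(0,1-\alpha)$. The *separation rate* of a class of tests is the infimum of the $\rho\in(0,1]$ for which some test in the class has power at least $1-\beta$ throughout $\mathcal A(\rho)$. It is $1$ if there is no such $\rho$. We consider three classes:

- tests valid under every design, with rate $\rho_{\rm valid}$;
- tests exact under the uniform design, with rate $\rho_{\rm known}$;
- tests exact under every design, with rate $\rho_{\rm unknown}$.

Write $N_j=n^j/M^{j-1}$. For $n\ge j$, this is the order of the expected number of $j$-tuples of units that share a stratum.

**Theorem 2.** *For every $r\ge1$, uniformly in $n\ge1$ and $M\ge2$,*

$$
\begin{aligned}
\rho_{\rm valid}&\asymp\min\{1,\ N_2^{-1/2}\},\\
\rho_{\rm known}&\asymp\min\{1,\ N_2^{-1/2}+N_{t+1}^{-1}\},\\
\rho_{\rm unknown}&\asymp\min\{1,\ N_2^{-1/2}+N_{t+1}^{-1/2}\}.
\end{aligned}
$$

For $r=1$ the rates coincide, so exactness costs nothing for the total explainability of a single factor. For $r=2$, when smaller than one, they are

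$$
\frac{\sqrt M}{n},\qquad \frac{\sqrt M}{n}+\frac{M^2}{n^3},\qquad \frac{\sqrt M}{n}+\frac{M}{n^{3/2}}.
$$

To detect a small fixed explainability, a valid test needs order $M^{1/2}$ observations for every $r$. An exact test needs order $M^{2/3}$, $M^{4/5}$ and $M^{8/9}$ for $r=2,3,4$. For $r\ge2$, exact tests recover the rate $\sqrt M/n$ once $n\gtrsim M^{1-2^{-r}}$ if the design is known, but only once $n\gtrsim M$ if it is unknown.

**Remark 1.** The lower bounds rest on a signed mixture of null response tables that agrees with a mixture of alternative tables on any $t$ treatment combinations (Lemma 2). An exact test therefore needs strata with at least $t+1$ units. The next test uses $t$ of them to observe a half-fraction, and one more to predict the sign of $\theta_z$.

### 4.2 A randomization test for unknown designs

All three of our tests start with the following version of von Neumann's (1951) device.

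**Balancing step.** Draw $N\sim\text{Poisson}(n/4)$. If $2N>n$, reject with probability $\alpha$ and stop. Otherwise, for each $j\le N$, keep unit $2j-1$ if $V_{2j}=-V_{2j-1}$. Discard all other units.

By Assumption 1, $\mathbb P(V=v)\mathbb P(V=-v)$ does not depend on $v$. Given their number, the kept units are therefore i.i.d., with $V$ uniform and with the laws of $Z$ and $E_Y$ unchanged.

A *block* is a set of $t$ units in one stratum. Its *total* $U$ is the sum of their outcomes. Its *sign* is $\sigma\in\{-1,1\}$ if their treatments make up the half-fraction $\{v:\chi(v)=\sigma\}$, and $\sigma=0$ otherwise. These are the blocks of classical confounding (Yates, 1937). Under the null, a block with $\sigma\ne0$ has

$$
U=\tfrac12\sum_v f(v,z)+\sum_{i\in\text{block}}E_{Y,i}, \tag{2}
$$

whichever half-fraction it receives. The null is thus sharp for block totals.

**Algorithm 1 (Half-fraction randomization test).**

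1. Apply the balancing step. Send each kept unit to a pilot sample or a main sample by a fair coin.
2. In each stratum $z$, let $X_z$ be the sum of $\chi(V_i)Y_i$ over the pilot units.
3. Divide the main units of stratum $z$, in index order, into blocks, discarding any remainder. Let $R_z$ be the sum of $\sigma U$ over these blocks.
4. Reject for large $T=\sum_zX_zR_z$, calibrating by independent flips of the block signs.

**Proposition 1.** *Algorithm 1 is exact under every design. It has power at least $1-\beta$ on $\mathcal A(\rho)$ if $\rho\ge C(N_2^{-1/2}+N_{t+1}^{-1/2})$.*

### 4.3 A conservative test, and an exact test for a known design

Put $\lambda=n/(4dM)$. If $r=1$ or $\lambda>1$, then $N_{t+1}\gtrsim N_2$, and Algorithm 1 attains all three rates. Suppose therefore that $r\ge2$ and $\lambda\le1$, and apply the balancing step.

Let $h(y)=\max\{-1,\min\{y,1\}\}$, and let $m_j$ be the number of strata with exactly $j$ kept units. For a stratum with two units, set

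$$
A_z=\chi(V_1)h(Y_1)\,\chi(V_2)h(Y_2).
$$

The conservative test sums over these strata and rejects if

$$
\sum_z\Big(A_z-d^2\,\mathbf 1\{|Y_1|>1,\ |Y_2|>1\}\Big)>(d^2+1)\sqrt{m_2/\alpha}. \tag{3}
$$

The penalty bounds the bias caused by clipping. An exact test must remove that bias entirely. In a stratum with $t+1$ units, numbered $0,\dots,t$, let $\sigma$ and $U$ refer to the block of units $1,\dots,t$. With $q=\mathbb P(\sigma\ne0)=2\,t!/d^t$, set

$$
B_z=\chi(V_0)h(Y_0)\,\frac{\sigma}{qt}\Big\{t\,h(U/t)-\sum_{i=1}^t h(Y_i)\Big\}.
$$

Under the null, $B_z$ and $A_z$ have opposite means. On $\mathcal A(\rho)$, $B_z$ is identically zero, so the correction adds no variance there.

**Algorithm 2 (Exact test for the uniform design).**

1. Set $\ell=\lceil\lambda^{1-t}\rceil$ and $J=\min\{m_{t+1},\lfloor m_2/\ell\rfloor\}$. If $J=0$, reject with probability $\alpha$ and stop.
2. Form at random $J$ disjoint groups, each with $\ell$ strata of size two and one stratum of size $t+1$. Let $T_j$ be the sum of the $\ell$ values $A_z$ in group $j$, plus $\ell$ times its value $B_z$.
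3. Set $\varepsilon=\min\{c_1/\ell,(J\ell)^{-1/2}\}$, where $c_1=\min\{q/6,\beta/8\}$. Starting from $\phi_0=\alpha$, compute
$$\phi_j=\phi_{j-1}+\varepsilon\,\phi_{j-1}(1-\phi_{j-1})\,T_j .$$
4. Reject with probability $\phi_J$.

Step 3 is a bounded form of testing by betting (Ramdas et al., 2023).

**Proposition 2.** *Let $r\ge2$ and $\lambda\le1$.*

*(i) Test (3) is valid under every design. It has power at least $1-\beta$ on $\mathcal A(\rho)$ if $\rho\ge CN_2^{-1/2}$.*

*(ii) Algorithm 2 is exact under the uniform design. It has power at least $1-\beta$ on $\mathcal A(\rho)$ if $\rho\ge C(N_2^{-1/2}+N_{t+1}^{-1})$.*

**Remark 2.** The proof that (3) is valid also applies when the strata are bins of a continuous factor. Valid tests can therefore have high power in settings where Corollary 1 makes every exact test trivial.

## 5 DISCUSSION

The permutation test for total explainability belongs to a larger family of exact tests, whose limits are given by Theorem 1. When a continuous factor is shared by terms of the null model, power requires giving up exactness. With discrete factors, exact tests exist, but their power depends on how often $2^{r-1}+1$ units agree on the untested factors. This matters in conjoint experiments, where those factors have many joint levels.

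Our lower bounds for exact tests use the absence of a known bound on the outcome under the null. They do not apply if such a bound is imposed. The tests are designed to attain the rates; we have not optimized their constants or studied them numerically. Finally, $\rho_{\rm unknown}$ allows any law for $Z$. If $Z$ consists of many independent factors with unknown marginals, the rate lies between $\rho_{\rm known}$ and $\rho_{\rm unknown}$, and we leave its value open.

# Appendix

**Organization.** Appendix A constructs two signed measures and proves a Hellinger bound. Appendix B proves the results of the main text.

## A Additional lemmas

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. An arc may be empty or the whole circle.

**Lemma 1.** *Let $p\ge2$, $m\in\mathbb Z$, and let $b_1,\dots,b_p$ be indicators of arcs. The function*

$$
I(\omega)=\int_{\mathbb T}e^{ims}\prod_{v=1}^p b_v(\omega_v-s)\,ds,\qquad \omega\in\mathbb T^p,
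$$

*is continuous. Its Fourier coefficients vanish unless $\sum_vk_v=m$, and $\sum_k|\widehat I(k)|$ is bounded by a constant depending only on $p$.*

*Proof.* Continuity follows from the continuity of translation in $L_1$. By Fubini's theorem,

$$
\widehat I(k)=2\pi\,\mathbf 1\Big\{\sum_vk_v=m\Big\}\prod_v\widehat b_v(k_v).
$$

Young's convolution inequality gives

$$
\sum_k|\widehat I(k)|=2\pi\,(|\widehat b_1|*\dots*|\widehat b_p|)(m)\le2\pi\prod_v\|\widehat b_v\|_{\ell_{p/(p-1)}}.
$$

The right side is bounded because $|\widehat b_v(j)|\le(1+|j|)^{-1}$ and $p/(p-1)>1$. ∎

**Lemma 2.**

*(i) There is a finite signed measure $\mu$ on $\{k\in\mathbb Z^3:k_1+k_2+k_3=1\}$ whose three one-dimensional marginals are $\delta_0$.*

*(ii) Let $d=2t$, and let $\Lambda$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. There is a finite signed measure $\nu$ on $\{k\in\mathbb Z^d:\sum_vk_v=0\}$ that has the same marginal as $\Lambda$ on every set of $t$ coordinates.*

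*In particular, both measures have total mass one.*

Part (i) is a signed relative of the fact that, without integrability, marginals need not determine the value of a constant sum (Simons, 1977; Puccetti et al., 2019). The proof borrows the idea of majority decoding (Reed, 1954).

*Proof.* Let $b$ be the indicator of $[-\pi/2,\pi/2)\subset\mathbb T$, and write $x_v(s)=b(\omega_v-s)$. Then

$$
\tfrac12\int_{\mathbb T}e^{\pm is}x_v(s)\,ds=e^{\pm i\omega_v}. \tag{4}
$$

(i) Let $\operatorname{maj}(x)=x_1x_2+x_1x_3+x_2x_3-2x_1x_2x_3$ be the majority of three bits, and define

$$
F(\omega)=\tfrac12\int_{\mathbb T}e^{is}\operatorname{maj}(x(s))\,ds.
$$

By Lemma 1, $F(\omega)=\sum_k\mu(k)e^{ik\cdot\omega}$ everywhere, where $\mu$ is absolutely summable and supported on $\sum_v k_v=1$. If two coordinates of $\omega$ vanish, the majority is $b(-s)$, so $F(\omega)=1$ by (4). Hence each marginal of $\mu$ is $\delta_0$. Taking the real part of $\mu$ preserves these properties.

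(ii) For $x,x'\in\{0,1\}^d$, suppose that some pair $(a,a')$ occurs at least $t$ times among the pairs $(x_v,x'_v)$. In that case set

$$
Q(x,x')=\sum_v(x_v-a)(x'_v-a'),
$$

and otherwise set $Q=0$. This is well defined. If a second pair $(\tilde a,\tilde a')$ also qualifies, then each occurs exactly $t$ times, and both give the value $t(a-\tilde a)(a'-\tilde a')$. Define the continuous function

$$
F(\omega)=\tfrac14\iint e^{i(s-s')}Q(x(s),x(s'))\,ds\,ds'
=\tfrac14\int e^{-iu}\Big[\int Q(x(s),x(s+u))\,ds\Big]du .
$$

For fixed $u$, expand $Q$ in the indicators of its $4^d$ possible arguments. Prescribing $(x_v(s),x_v(s+u))$ restricts $\omega_v-s$ to the intersection of two half-open half circles, which is an arc. Lemma 1 with $m=0$ therefore applies to the inner integral, uniformly in $u$. Thus $F$ has an absolutely convergent Fourier series supported on $\sum_v k_v=0$.

If at least $t$ coordinates of $\omega$ vanish, we may take $(a,a')=(b(-s),b(-s'))$. Then (4) gives $F(\omega)=\sum_v|e^{i\omega_v}-1|^2$, so that

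$$
1-\frac{F(\omega)}{2d}=\frac1d\sum_v\cos\omega_v .
$$

The right side is the characteristic function of $\Lambda$. Take $\nu$ to be the real part of the sequence of Fourier coefficients of $1-F/(2d)$. ∎

Fix a smooth, even $\psi\ge0$, supported in $[-1/2,1/2]$, such that $g=\psi^4$ is a probability density with variance at least $1/8$. Write $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ for the Hellinger distance.

**Lemma 3.** *Let $\Psi(y)=\prod_{i=1}^u\psi(y_i)$, $a\in\{0,1\}^u$ and $\Psi_\pm(y)=\Psi(y\pm\delta a)$. Then*

$$
H^2\big(\tfrac12(\Psi_+^4+\Psi_-^4),\ \Psi^4\big)\le Cu^2\delta^4 .
$$

*Proof.* For $x,y\ge0$,

$$
0\le\sqrt{\frac{x^4+y^4}2}-\frac{x^2+y^2}2\le\frac{(x^2-y^2)^2}{4(x^2+y^2)}\le\frac{(x-y)^2}2,
$$

with $0/0=0$. By Taylor's formula, the Hellinger distance is therefore at most

$$
\tfrac12\|\Psi_+-\Psi_-\|_4^2+\big\|\tfrac12(\Psi_+^2+\Psi_-^2)-\Psi^2\big\|_2
\le2\delta^2\|\partial_a\Psi\|_4^2+\tfrac12\delta^2\|\partial_a^2(\Psi^2)\|_2 .
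$$

Since $\psi'=0$ wherever $\psi=0$, we have $\|\partial_a\Psi\|_4^4=\mathbb E(\sum_ia_i\zeta_i)^4$, where the $\zeta_i$ are independent copies of $\psi'/\psi$ under $g$. They are centered, with fourth moment $\int(\psi')^4$. By Plancherel's theorem, $\|\partial_a^2(\Psi^2)\|_2^2$ has the same form, with the density of $\zeta_i$ now proportional to $|\widehat{\psi^2}|^2$. That density is symmetric and has all moments. Both fourth moments are thus at most $Cu^2$. ∎

## B Omitted proofs

### B.1 Proof of Theorem 1(i)

*Patterns.* At resolution $m\ge1$, partition each discrete factor into its levels. Partition each continuous factor into the dyadic intervals of length $2^{-m}$ in $[-m,m)$ and the two remaining rays. A *cell* $x$ is a product of such sets.

A *pattern* consists of a resolution and two lists of cells, $(x^1,\dots,x^a)$ and $(y^1,\dots,y^a)$, such that the multisets $\{x^j_F\}_j$ and $\{y^j_F\}_j$ agree for every $F\in\overline{\mathcal F}$. These are the margin-preserving moves of Diaconis and Sturmfels (1998). There are countably many patterns; number them $p=1,2,\dots$.

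Allocate unit $i$ to pattern $p$ if $i\equiv2^{p-1}\pmod{2^p}$, and record its cell at that pattern's resolution. Using only these records, form from the units allocated to $p$ as many disjoint copies of the pattern as possible. For copy $j$, let $D_{pj}$ be the sum of the outcomes in the first list minus the sum in the second. Apply the sign-flip test to the $D_{pj}$, with statistic

$$
T=\max_p\frac{|\sum_jD_{pj}|}{p\,(\sum_jD_{pj}^2)^{1/2}},\qquad 0/0=0 .
$$

*Exactness.* Under $H(\mathcal F)$ we can write $f=\sum_{F\in\overline{\mathcal F}}g_F$. Given $W\in x$, the discrete factors are constant and the continuous factors are independent. Distinct members of $\overline{\mathcal F}$ share no continuous factor, so the $g_F(W_F)$ are independent. The law of each depends only on $x_F$.

The two sums defining $D_{pj}$ are therefore independent, and their laws are convolutions of the same factors, as in (1). Given the recorded cells, the $D_{pj}$ are thus independent and symmetric. This proves exactness.

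*Consistency.* By Chebyshev's inequality, the sign-flip distribution of $T$ gives $[u,\infty)$ probability at most $\sum_p(pu)^{-2}\le2/u^2$. The test therefore rejects whenever $T\ge\sqrt{2/\alpha}$.

Let $f\notin\mathcal M(\overline{\mathcal F})$, and let $f^{(m)}$ be the conditional mean of $f$ given the cell at resolution $m$. Then $f^{(m)}\to f$ in $L_2$. Since $\mathcal M(\overline{\mathcal F})$ is closed, $f^{(m)}\notin\mathcal M(\overline{\mathcal F})$ for some $m$.

On the finitely many cells of positive probability, the functions $\sum_Fg_F(x_F)$ form the row space of a $0$–$1$ matrix. The kernel of this matrix has an integer basis, and some basis vector is not orthogonal to $f^{(m)}$. Its positive and negative parts define a pattern $p$ with $\mathbb ED_{pj}\ne0$. The number of copies of this pattern tends to infinity almost surely. Given the records, their contrasts are i.i.d. with finite variance. By the law of large numbers, $T\to\infty$ in probability. ∎

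### B.2 Proofs of Theorem 1(ii) and Corollary 1

By induction it suffices to treat one merge. Let $F,F'\in\mathcal F$ share a continuous factor, which we call $W_*$.

Because $G$ has a density, translation of $G$ is continuous in total variation. Hence $f\mapsto\mathbb E_f\phi$ is continuous on $L_2$. Linear combinations of indicators of rectangles are dense in $L_2(W_{F\cup F'})$. It is therefore enough to prove $\mathbb E_f\phi=\alpha$ for

$$
f=f_0+\sum_{j=1}^Jc_j\,x_j(w_F)\,y_j(w_{F'}),
$$

where $f_0\in\mathcal M(\mathcal F)$ and the $x_j,y_j$ are indicator functions.

For $k\in\mathbb Z^3$ with $k_1+k_2+k_3=1$, and for $x,y\in\{0,1\}$, put

$$
h_k(x,y)=xy+k_1x(1-y)+k_2(1-x)y-k_3(1-x)(1-y).
$$

This function has two properties.

- (a) The coefficient of $xy$ is $1-k_1-k_2-k_3=0$, so $h_k$ is affine in $(x,y)$.
- (b) For fixed $(x,y)$, it depends on at most one coordinate of $k$, and it equals $xy$ when that coordinate is zero.

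Partition the range of $W_*$ into $L$ intervals of equal probability, and let $I(w_*)$ be the index of the interval containing $w_*$. For an array $\mathbf k=(k^{i,j})_{i\le L,\,j\le J}$ of such vectors, define

$$
f_{\mathbf k}(w)=f_0(w)+\sum_{j=1}^Jc_j\,h_{k^{I(w_*),j}}\big(x_j(w_F),y_j(w_{F'})\big).
$$

By (a), and because $W_*$ belongs to both $F$ and $F'$, we have $f_{\mathbf k}\in\mathcal M(\mathcal F)$. With $\mu$ from Lemma 2(i), it follows that

$$
\alpha=\int\mathbb E_{f_{\mathbf k}}\phi\ d\mu^{\otimes LJ}(\mathbf k).
$$

The measure is finite and $\phi$ is bounded. We may therefore condition on the factors of all $n$ units and integrate over $\mathbf k$ first. The conditional rejection probability depends on at most $nJ$ of the vectors $k^{i,j}$. The other vectors integrate to one, so the conditional integral has absolute value at most $\|\mu\|^{nJ}$.

Suppose the $n$ units fall in distinct intervals. By (b), each vector then enters through at most one coordinate. Integrating against $\mu$ sets that coordinate to zero, which gives the conditional rejection probability under $f$. The units fail to fall in distinct intervals with probability at most $n^2/L$. Hence

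$$
|\mathbb E_f\phi-\alpha|\le(1+\|\mu\|^{nJ})\,n^2/L .
$$

Letting $L\to\infty$ proves (ii).

For the final statement of the theorem, note that the union of two distinct members of the original $\mathcal F$ lies in no member. A product of bounded, centered, non-degenerate functions of the factors in that union is therefore outside $\mathcal M(\mathcal F)$. Thus $\mathcal M(\overline{\mathcal F})=\mathcal M(\mathcal F)$ exactly when no merge occurs.

For Corollary 1, take $\mathcal F=\{[K]\setminus\{k\}:k\in S\}$. Any two distinct members have union $[K]$, so a single merge makes $\mathcal M(\overline{\mathcal F})$ all of $L_2$. No factor lies in two members if $|S|=1$. The factors outside $S$ are the ones that do if $|S|=2$, and all factors do if $|S|\ge3$. ∎

### B.3 Proof of Proposition 1

*Exactness.* Condition on the balancing step, the pilot data, the strata and errors of the main units, and the value of $|\sigma|$ for each block. The nonzero signs are then independent and fair. By (2), the corresponding totals are fixed. The sign-flip test is therefore exact.

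*Conventions for the power proofs.* Here and in B.4, consider a law in $\mathcal A(\rho)$, so that $\rho\le1$ and $\rho/8\le\tau\le1$. With $C$ large, the assumed lower bound on $\rho$ forces $n$, and each $N_j$ appearing in that bound, to be large. We have $\mathbb P(2N>n)\le4/n$. At this cost in power, we may analyze the tests as though the sample were unlimited. The numbers of kept units in the strata are then independent Poisson$(\lambda)$ variables, and $N_j\asymp M\lambda^j$.

*Power.* The number of blocks in a stratum is distributed as $\lfloor\text{Poisson}(\lambda/2)/t\rfloor$. Its mean $b$ satisfies $b\asymp\min\{\lambda,\lambda^t\}$, and its variance is at most $Cb$. A block in stratum $z$ has $|\sigma U|\le t$ and $\mathbb E[\sigma U]=qt\theta_z$. The variables $X_z,R_z$, $z\in[M]$, are mutually independent, with

$$
\mathbb EX_z=\lambda\theta_z/2,\quad \operatorname{Var}X_z\le\lambda,\qquad
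\mathbb ER_z=bqt\,\theta_z,\quad \operatorname{Var}R_z\le Cb .
$$

Put $m=M\lambda b\asymp\min\{N_2,N_{t+1}\}$. Let $\Sigma^2=\sum_zX_z^2\sum_{\text{blocks in }z}\sigma^2U^2$ be the variance of the sign-flip distribution. Since $b\le\lambda$, the moments above give

$$
\mathbb ET\asymp m\tau,\qquad \operatorname{Var}T+\mathbb E\Sigma^2\lesssim m(1+\lambda\tau).
$$

The test rejects if $T>\Sigma/\sqrt\alpha$. By the Chebyshev and Markov inequalities, it fails to reject with probability at most a constant times

$$
\frac{m(1+\lambda\tau)}{m^2\tau^2}=\frac1{m\tau^2}+\frac1{Mb\,\tau}.
$$

We also have $Mb\gtrsim\sqrt m$. Indeed, $(Mb)^2/m=Mb/\lambda$ is of order $M$ when $\lambda>1$, and equals $m/\lambda^2\ge1$ when $\lambda\le1$. Both terms are therefore small once $\tau\sqrt m$ is large. ∎

### B.4 Proof of Proposition 2

For a kept unit, let $a_z=\mathbb E[\chi(V)h(Y)\mid Z=z]$ and $p_z=\mathbb P(|Y|>1\mid Z=z)$. Given the stratum sizes, different strata are independent, and $\mathbb EA_z=a_z^2$.

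Under the uniform design we condition only on the *multiset* of sizes. List the strata by size, breaking ties at random. By exchangeability, the list is a uniform random permutation of $[M]$. On $\mathcal A(\rho)$ we have $a_z=\theta_z$. Sampling without replacement produces nonpositive covariances, so the sum $S_m$ of $A_z$ over any $m$ fixed positions of size two satisfies

$$
\mathbb ES_m=m\tau,\qquad\operatorname{Var}S_m\le m. \tag{5}
$$

Moreover, under the conventions of B.3, $m_j$ is binomial with mean of order $N_j$, because $\lambda\le1$. Hence $m_j\gtrsim N_j$ with probability close to one when $N_j$ is large.

*(i)* Under the null, every unit satisfies $\sum_v\chi(v)Y(v,z)=0$. Clipping changes nothing unless some $|Y(v,z)|$ exceeds one. Therefore

$$
\Big|\sum_v\chi(v)h(Y(v,z))\Big|\le d\sum_v\mathbf 1\{|Y(v,z)|>1\}.
$$

Taking expectations gives $|a_z|\le d\,p_z$. Given the sizes, the summands in (3) are independent, bounded in absolute value by $d^2+1$, and have means $a_z^2-d^2p_z^2\le0$. Chebyshev's inequality proves validity.

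On $\mathcal A(\rho)$ the penalty vanishes. By (5), the test rejects with probability close to one once $\tau\sqrt{m_2}$ is large. This gives the power claim.

*(ii), exactness.* Under the null, (2) gives $\mathbb E[\sigma h(U/t)]=0$. Also,

$$
\mathbb E\Big[\sigma\sum_{i=1}^th(Y_i)\Big]=\frac q2\sum_v\chi(v)\,\mathbb Eh(Y(v,z))=qt\,a_z .
$$

Unit $0$ is independent of the block, so $\mathbb EB_z=-a_z^2$.

Given the multiset of sizes, $J$ and $\varepsilon$ are fixed, and the groups may be taken to occupy fixed positions in the random list. Given the earlier groups as well, each label in group $j$ is uniform on the unused labels. The $\ell$ terms $A_z$ and the term $\ell B_z$ thus have conditional means that cancel. Hence $T_j$ has conditional mean zero.

Since $|B_z|\le2/q$, we have $|T_j|\le3\ell/q$ and $|\varepsilon T_j|\le1/2$. It follows that $\phi_j$ is a martingale with values in $(0,1)$, and $\mathbb E\phi_J=\alpha$.

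*(ii), power.* For $|x|\le1/2$, we have $x-x^2\le\log(1+x)\le x$. Therefore

$$
\operatorname{logit}\phi_j-\operatorname{logit}\phi_{j-1}
=\log\frac{1+\varepsilon(1-\phi_{j-1})T_j}{1-\varepsilon\phi_{j-1}T_j}\ge\varepsilon T_j-\varepsilon^2T_j^2 .
$$

On $\mathcal A(\rho)$ every $B_z$ is zero. Put $m=J\ell$ and $\eta=\beta/4$. By (5), with conditional probability at least $1-2\eta$,

$$
\sum_jT_j\ge m\tau-\sqrt{m/\eta},\qquad \sum_jT_j^2\le(m+m\ell\tau^2)/\eta .
$$

Using $\varepsilon^2m\le1$, $\varepsilon\ell\le\eta/2$ and $\tau\le1$, we obtain

$$
\operatorname{logit}\phi_J\ge\operatorname{logit}\alpha+\varepsilon m\tau/2-2/\eta .
$$

Since $\ell\asymp\lambda^{1-t}$, with probability at least $1-\eta$ we have $J\gtrsim N_{t+1}$ and hence $m\gtrsim N_2$. In that case

$$
\varepsilon m=\min\{c_1J,\sqrt m\}\gtrsim\min\{N_{t+1},N_2^{1/2}\}.
$$

For large $C$, it follows that $\phi_J\ge1-\eta/2$ with probability at least $1-3\eta$. The cost $4/n$ of the conventions in B.3 is at most $\eta/2$. The power is therefore at least $1-\beta$. ∎

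### B.5 Proof of Theorem 2

Propositions 1 and 2 give the upper bounds. For the lower bounds, every alternative has the uniform design, the error density $g$ of Appendix A, and $|f|\le1/2$. Then $|Y|\le1$ and $1/8\le\operatorname{Var}(Y)\le1$, so the law belongs to $\mathcal A(\tau)$. Put $\gamma=1-\alpha-\beta>0$.

**Step 1: tests valid under the uniform design.** This is the standard second-moment argument (Ingster and Suslina, 2003; Paninski, 2008). Let $g_\pm=g(\cdot\mp\delta)$. Take the null law with $f=0$ and error density $(g_++g_-)/2$. Take the alternatives $f(v,z)=\delta s_z\chi(v)$, with independent fair signs $s_z$. Each has $\tau=\delta^2$.

The likelihood ratio for one unit is $1+s_Z\chi(V)u(Y)$, where $u=(g_+-g_-)/(g_++g_-)$. Under the null,

$$
\kappa:=\mathbb Eu(Y)^2\le H^2(g_+,g_-)\le C\delta^2 .
$$

If $s'$ is an independent copy of $s$, the likelihood ratio of the mixture has second moment

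$$
\mathbb E_{s,s'}\Big(1+\frac\kappa M\sum_zs_zs_z'\Big)^n\le\exp(\kappa^2N_2/2).
$$

Choose $\delta^2=c\min\{1,N_2^{-1/2}\}$ with $c$ small. The average power is then less than $\alpha+\gamma=1-\beta$. Thus all three rates are at least $c\min\{1,N_2^{-1/2}\}$.

**Step 2: tests exact under every design.** Index the coordinates of $\mathbb Z^d$ by $v\in\{-1,1\}^r$. Associate with $k\in\mathbb Z^d$ the response table $v\mapsto\delta\chi(v)k_v$. It satisfies the null if and only if $\sum_vk_v=0$.

Let $P_k^u$ be the law of $u$ independent pairs $(V,Y)$ from this table, with uniform $V$ and error density $g$. Let $P_\Lambda^u$ and $P_\nu^u$ be its mixtures under the measures of Lemma 2(ii). Given their treatments, $u$ units involve at most $u$ coordinates of $k$. Hence

$$
P_\Lambda^u=P_\nu^u\qquad\text{for }u\le t. \tag{6}
$$

Let $\phi$ be exact under every design, and let $n_z$ be the stratum sizes in the full sample. Fix a null $f$, and vary the law of $Z$. The conditional expectation $\mathbb E_f[\phi\mid(n_z)]$ does not depend on that law. By completeness of the multinomial family,

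$$
\mathbb E_f[\phi\mid(n_z)]=\alpha\qquad\text{for every vector of sizes}. \tag{7}
$$

Fix the sizes. Use the zero table in strata with $n_z>t$, and integrate (7) against independent copies of $\nu$ in the other strata. By (6), $\phi$ has conditional expectation $\alpha$ under the probability law

$$
\bigotimes_{z:\,n_z\le t}P_\Lambda^{n_z}\ \otimes\bigotimes_{z:\,n_z>t}P_0^{n_z},
$$

with the units placed in random order.

As the alternative, draw all tables independently from $\Lambda$. Every draw has $\tau=\delta^2/d^2$, and the conditional law of the data is $\bigotimes_zP_\Lambda^{n_z}$. Conditioning on the treatments, Lemma 3 and the convexity of $H^2$ give $H^2(P_\Lambda^u,P_0^u)\le Cu^2\delta^4$. Squared Hellinger distance is subadditive over products, and $H$ bounds the difference in rejection probabilities. By Jensen's inequality, the average power is therefore at most

$$
\alpha+C\delta^2\Big(\mathbb E\sum_zn_z^2\,\mathbf 1\{n_z>t\}\Big)^{1/2}.
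$$

For integers $u>t$, we have $u^2\le2u(u-1)\le2u(u-1)\cdots(u-t)$. The binomial factorial moments then bound the expectation by $2\min\{N_2,N_{t+1}\}$. Choosing $\delta^2=c\min\{1,N_2^{-1/2}+N_{t+1}^{-1/2}\}$ makes the average power less than $1-\beta$. This proves the lower bound on $\rho_{\rm unknown}$.

**Step 3: tests exact under the uniform design.** Identity (7) is no longer available, so the null mixture must be chosen before the sizes are seen. Take $\delta=1/2$ and $\varepsilon=c\min\{1,N_{t+1}^{-1}\}$. Mix the tables independently across strata, using

$$
(1-\varepsilon)\delta_0+\varepsilon\Lambda\quad\text{for the alternative},\qquad
(1-\varepsilon)\delta_0+\varepsilon\nu\quad\text{for the null}.
$$

An exact test has expectation $\alpha$ under the signed null mixture.

Condition on the strata of all units. By (6), the two mixtures agree in every stratum with $n_z\le t$. In each of the $L$ remaining strata, they differ in norm by at most $x=\varepsilon(1+\|\nu\|)$. The alternative factors are probability measures, so the two products differ in norm by at most $(1+x)^L-1$.

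A union bound over choices of distinct units shows that any $j$ given strata all have more than $t$ units with probability at most $(n/M)^{(t+1)j}$. Consequently,

$$
\mathbb E(1+x)^L\le\sum_j\binom Mjx^j(n/M)^{(t+1)j}\le\exp(xN_{t+1}).
$$

For small $c$, the average power under the alternative mixture is thus at most $\alpha+\gamma/3$.

It remains to check that most draws have sufficiently large explainability. Let $\lambda_0=c\gamma/12$, and suppose first that $n/M\le\lambda_0$. Then

$$
\varepsilon M=c\min\{M,(M/n)^{t+1}\}\ge c/\lambda_0=12/\gamma.
$$

By Chebyshev's inequality, at least $\varepsilon M/2$ tables are nonzero with probability at least $1-\gamma/3$. On that event $\tau\ge\varepsilon/(8d^2)$. Power $1-\beta$ throughout $\mathcal A(\varepsilon/(8d^2))$ would therefore give average power at least $\alpha+2\gamma/3$, a contradiction. Hence $\rho_{\rm known}\gtrsim\min\{1,N_{t+1}^{-1}\}$.

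If instead $n/M>\lambda_0$, then $N_{t+1}\gtrsim N_2$. In that case $\min\{1,N_{t+1}^{-1}\}\lesssim\min\{1,N_2^{-1/2}\}$, and the same bound follows from Step 1. Combining this bound with Step 1 gives the stated lower bound on $\rho_{\rm known}$. ∎
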